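# Overparameterization Debiasing for Arbitrary Source Distributions: $m$ Pretrained Models Are Worth $\tilde n(\log m/\log\tilde n)^2$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized pretrained models share a bias that averaging does not remove. For isotropic Gaussian inputs, Boharon and Dar removed it with a scalar factor. We determine how much of it can be removed when the source input distribution is arbitrary and unknown. Consider $m$ minimum-norm interpolators of a noiseless linear task, trained on independent datasets whose sizes are of order $\tilde n$ and vary slightly. We prove matching minimax bounds: for $\tilde n\le m\le e^{\sqrt{\tilde n}}$, their weights are worth $\Theta(\tilde n(\log m/\log\tilde n)^2)$ labeled examples. The bounds extend to all $m$, and the worth saturates at $\Theta(\tilde n^3)$. The optimum is attained without data or tuning. If all the datasets have exactly the same size, then in the worst case exponentially many models improve on one model by only a constant factor.

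## 1 Introduction

Pretrained models are often released without their training data. In overparameterized linear regression, such a model retains only the projection of the true parameters onto the span of its training inputs. All the models therefore shrink the true parameters, and a learner who wants to benefit from many of them must undo this shrinkage.

Boharon and Dar [1] showed that this *overparameterization bias* makes their transfer learning method inconsistent as the number $m$ of models grows. For isotropic Gaussian inputs in dimension $d$, the expected shrinkage is the scalar $\tilde n/d$, and correcting for it restores consistency. For other inputs, the shrinkage is a matrix that depends on the unavailable source distribution. They treat this case empirically, with a validated scalar, and leave its theory open.

This raises three questions. *Can the bias be reduced from the weights alone, for every source distribution? Which method does this best? How many labeled examples are $m$ pretrained models worth?*

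We answer all three for noiseless sources that share the target parameters, a setting that isolates the bias. **For every input distribution, the span of $\tilde n^{O(k)}$ models of slightly varying sample sizes contains an estimate with the guarantee of $\tilde nk^2$ labeled examples.** This estimate is computable from the weights, and the guarantee does not depend on the dimension. **No method improves on this exchange rate.** The table gives the worst-case worth, up to absolute constants.

| What the learner receives | Worth in examples |
|---|---|
| All the source datasets | $m\tilde n$ |
| Models and the input distribution | at least $m^{1/3}\tilde n$ |
| Models alone, varying sizes, $\tilde n\le m\le e^{\sqrt{\tilde n}}$ | $\tilde n(\log m/\log\tilde n)^2$ |
| Models alone, varying sizes, $m\ge e^{\tilde n}$ | $\tilde n^3$ |
| Models alone, equal sizes, $m\le 2^{\tilde n-1}$ | $\tilde n$ |

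We also extend the upper bound to noisy sources.

## 2 Related Works

**Transfer Learning with Overparameterized Sources:** Dar, LeJeune and Baraniuk [2] analyze transfer from one pretrained least-squares model, and [1] treats many. The theory in [1] assumes isotropic Gaussian source inputs and concerns a particular penalized estimator. We allow every source distribution and compare all estimators, under a simpler task relation.

**Combining Models without Their Data:** Averages of local ridge and ridgeless solutions are studied in [3, 4], and data-free merging rules for neural networks are proposed in [5, 6]. The estimator we use is not new. It is the batch minimum-norm estimator of Stein Ioushua, Hasidim, Shayevitz and Feder [7], who bound its risk for isotropic Gaussian inputs and a fixed batch size. Our contributions are its optimality and its distribution-free error rate.

**Origins of the Proof Techniques:** Determinant weights are known to remove inversion bias and to give exact formulas for random projections [8, 9]. Our learner does not observe any determinants, so we use them only in the analysis. Our reweighting lemma is a bounded-weight form of the little Grothendieck theorem [10], and our polynomial is a classical one from accelerated regularization [11]. The lower bounds build on Nesterov's chain [12]. Arjevani and Shamir [13] used such chains in distributed optimization, with local objectives that do not arise from randomly partitioned data. Our chains must remain hard under i.i.d. sampling.

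## 3 Problem Formulation and Notations

**Source tasks' definitions.** Let $\beta\in\mathbb R^d$ be unknown. Let $\mathcal D$ be an unknown distribution on the unit ball of $\mathbb R^d$, with $\Sigma=\mathbb E[zz^T]$. Source $j\in\{1,\dots,m\}$ independently draws a matrix $Z_j$ with $\tilde n_j$ i.i.d. rows from $\mathcal D$, observes $Z_j\beta$, and releases the minimum-norm interpolator
$$\hat\theta_j=P_j\beta,\qquad P_j=Z_j^+Z_j .$$
Rescaling rows does not change $P_j$. Unbounded inputs are therefore covered by replacing $z$ with $z/\|z\|$. We write $P_{(N)}$ for the projection onto the span of the first $N$ terms of a fresh i.i.d. sequence from $\mathcal D$.

**Target task definition.** The learner receives the models and their sample sizes. As a yardstick, it may also receive $n\ge0$ independent examples $(x_i,x_i^T\beta)$ with $x_i\sim\mathcal D$. The error of an estimator $\hat b$ is $\mathbb E\|\hat b-\beta\|^2$. This is the excess test error for isotropic target inputs, as in the consistency theorems of [1]. It bounds the excess test error for every target covariance of norm at most one.

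We express guarantees through the nonincreasing function
$$\Phi(t)=\beta^T(I+t\Sigma)^{-1}\beta .$$
Interpolating $t$ examples gives error at most $\Phi(t)$ (Lemma C.1). Note that $\Phi(t/c)\le c\,\Phi(t)$ for $c\ge1$. Minimax statements need a condition that prevents $\beta$ from hiding in directions the inputs never explore. We use the standard one from inverse problems [11].

**Assumption 3.1 (Regularity).** For some $s\in(0,1]$, $\beta=\Sigma^{s/2}w$ with $\|w\|\le1$.

This implies $\Phi(t)\le t^{-s}$. For given $m$, $n$ and sample sizes, define
$$\mathcal R_s=\sup_d\ \inf_{\hat b}\ \sup_{(\mathcal D,\beta)}\mathbb E\|\hat b-\beta\|^2,$$
where $(\mathcal D,\beta)$ ranges over all pairs that satisfy Assumption 3.1 with exponent $s$.

Fix an integer $\tilde n\ge2$. For $m\le e^{\tilde n}$, let
$$k_m=\min\{k\in\{1,\dots,\tilde n\}:\ (e\tilde n/k)^k\ge m\},$$
and for larger $m$ let $k_m=\tilde n$. Then $k_m\asymp\log m/\log\tilde n$ for $\tilde n\le m\le e^{\sqrt{\tilde n}}$.

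**Assumption 3.2 (Varying sample sizes).** All $\tilde n_j$ lie in $[\tilde n/2,\tilde n]$. There are $W\ge k_m/2$ consecutive integers in this interval, each of which is the sample size of at least $\lfloor m/W\rfloor$ sources.

Sizes spread evenly over $[\tilde n/2,\tilde n]$ satisfy this for every $m$. When $m$ is polynomial in $\tilde n$, a constant number of different sizes is enough.

### 3.1 The Optimal Transfer Learning Method

Since $P_j$ is an orthogonal projection, $\hat\theta_j^T\beta=\|\hat\theta_j\|^2$. Each model is thus a correctly labeled example. Following [7], let
$$\hat\beta=\arg\min\big\{\|b\|:\ \hat\theta_j^Tb=\|\hat\theta_j\|^2\ \ \forall j,\quad x_i^Tb=x_i^T\beta\ \ \forall i\big\}.\tag{1}$$
This is the orthogonal projection of $\beta$ onto $V=\operatorname{span}\{\hat\theta_j,x_i\}$. In particular, it is at least as accurate as any rescaled or weighted average of the models, even one whose weights are chosen with knowledge of $\beta$.

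**Proposition 3.3.** For every $(\mathcal D,\beta)$ and every estimator $\hat b$, the supremum of the error of $\hat b$ over the rotated problems $(U\mathcal D,U\beta)$, $U\in O(d)$, is at least $\mathbb E\operatorname{dist}(\beta,V)^2$. Hence $\hat\beta$ is exactly minimax over every rotation-invariant class of problems.

The proof is in Appendix B. The remaining question is how close $\beta$ is to the span of the models.

## 4 The General Case: Debiasing for Every Source Distribution

For integers $N,k\ge1$, define $B_{N,k}=4(k+1)6^k\binom{N+k}{k}$.

**Theorem 4.1.** Suppose that each of $N,N+1,\dots,N+k$ is the sample size of at least $M$ sources. Then, for every $d$, $\mathcal D$ and $\beta$,
$$\mathbb E\|\hat\beta-\beta\|^2\le32\,\Phi(Nk^2)+\frac{8B_{N,k}^2\|\beta\|^2}{M}.$$
If $M\ge8(1+Nk^2)B_{N,k}^2$, the error is at most $33\,\Phi(Nk^2)$.

The theorem, proved in Appendix C, follows from an inequality about random projections. It says that a direction nearly orthogonal to the models is nearly orthogonal to $\beta$.

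**Lemma 4.2.** For all $u,\beta\in\mathbb R^d$,
$$|u^T\beta|\le4\|u\|\sqrt{\Phi(Nk^2)}+\frac{B_{N,k}}{k+1}\sum_{l=0}^k\mathbb E\,|u^TP_{(N+l)}\beta|.\tag{2}$$

To prove (2), we fix $N$ inputs and work in their orthogonal complement. There, $\mathcal D$ can be reweighted to have a well-scaled second moment matrix $A$. Signed mixtures of models trained on up to $k$ further examples reproduce $A\beta,\dots,A^k\beta$. A Chebyshev polynomial in $A$ then gives the gain $k^2$.

For example, suppose that $d=\gamma N$ and $\Sigma\succeq(c/d)I$, as in the proportional regime of [1]. Then $\Phi(Nk^2)\le\gamma\|\beta\|^2/(ck^2)$. **Any fixed accuracy is reached with polynomially many models, without data and without knowledge of the input distribution.**

The sources need not even share a distribution. If each independently draws its own $\mathcal D$ from a common population, we can average (2) over $\mathcal D$. Theorem 4.1 then holds with $\Phi$ replaced by its population mean.

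### 4.1 Noisy Sources

In the model of [1] with identity task relations, source $j$ has parameters $\beta+\eta_j$, where $\eta_j\sim\mathcal N(0,\sigma_\eta^2I/d)$, and its labels have zero-mean noise. It remains true that $\mathbb E[\hat\theta_j\mid Z_j]=P_j\beta$, but $\|\hat\theta_j\|^2$ is no longer a correct label. Approximate labels $\ell_j$ suffice.

**Theorem 4.3.** Let $\|\beta\|\le1$. Consider $m=(k+1)M$ independent sources, with $M$ identically distributed sources of each size $N,\dots,N+k$. Suppose that $\mathbb E[\hat\theta_j\mid Z_j]=P_j\beta$, that $\mathbb E\|\hat\theta_j\|^4\le\tau^4$, and that for some $\varepsilon>0$,
$$\mathbb E\Big\|\frac1m\sum_j\hat\theta_j(\ell_j-\hat\theta_j^T\beta)\Big\|^2\le\varepsilon^2.\tag{3}$$
Then the minimizer $\hat b$ of $\frac1m\sum_j(\ell_j-\hat\theta_j^Tb)^2+\varepsilon^{2/3}\|b\|^2$ satisfies
$$\big(\mathbb E\|\hat b-\beta\|^2\big)^{1/2}\le4\sqrt{\Phi(Nk^2)}+2B_{N,k}\big(\varepsilon^{1/3}+\tau M^{-1/2}\big).$$

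Appendix C.5 proves this and verifies (3), with no dependence on $d$, in two cases.

- **Task noise of any known level, no label noise, and no data.** If the ranks are known, take $\ell_j=\|\hat\theta_j\|^2-\sigma_\eta^2(\operatorname{rank}Z_j+1)/d$. Then $\varepsilon^2=C(1+\sigma_\eta)^6/m$ for an absolute constant $C$.
- **Both kinds of source noise, and a noisy target dataset.** Let $(X,y)$ consist of $n'$ independent target examples with standard Gaussian inputs and noise variance $\sigma_\epsilon^2$. Take $\ell_j=\hat\theta_j^TX^Ty/n'$. Then $\varepsilon^2=(2+\sigma_\epsilon^2)\tau^4/n'$.

## 5 The Multi-Model Benefit Is a Squared Logarithm

### 5.1 The Minimax Error

We return to noiseless sources and state the main result, which is proved in Appendix D.

**Theorem 5.1.** There are absolute constants $c,C>0$ such that, under Assumption 3.2, for all $m\ge1$, $n\ge0$, $\tilde n\ge2$ and $s\in(0,1]$,
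$$\frac{c}{(n+\tilde nk_m^2)^s}\ \le\ \mathcal R_s\ \le\ \frac{C}{(n+\tilde nk_m^2)^s}.$$
The estimator (1) has error at most $C\,\Phi(n+\tilde nk_m^2)$ on every problem, with no regularity assumption. The lower bound holds for every choice of sample sizes $\tilde n_j\le\tilde n$.

With $n\ge1$ examples and no models, the minimax error is of order $n^{-s}$. This follows from Lemma C.1 and the lower bound with $m=1$, $\tilde n=2$. Thus, **the pretrained models are worth $\tilde nk_m^2$ examples, up to absolute constants.**

A small example explains the logarithm. Let $n=0$, $K=\min\{\tilde n,\lceil\log_2 2m\rceil\}$, $d=2K$ and $e_0=0$. For each $l\le2K$, let $z=(e_l-e_{l-1})/\sqrt2$ with probability $1/(2\tilde n)$, and let $z=0$ otherwise. Take $\beta=b\mathbf 1$.

A source releases $b(e_1+\dots+e_r)$, where $r$ is the largest integer such that it saw all of the inputs $1,\dots,r$. The probability that $r>K$ is at most $2^{-K-1}$, and it is zero if $K=\tilde n$. With probability at least $3/4$, all the models therefore miss half of the coordinates. Since $\Sigma\succeq I/(16\tilde nK^2)$, Proposition 3.3 gives
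$$\mathcal R_s\ge\tfrac38(16\tilde nK^2)^{-s}.$$
With $K=\tilde n$, the same argument shows that even infinitely many models are worth only $O(\tilde n^3)$ examples.

The sharp bound needs a harder, high-dimensional example. We add a second family of inputs that cancels the mean effect of each link of the chain. Information then passes along the chain only through sampling fluctuations.

### 5.2 Equal Sample Sizes Prevent Distribution-Free Debiasing

The variation in Assumption 3.2 cannot be dropped.

**Theorem 5.2.** If $n=0$, all $\tilde n_j=\tilde n$, and $1\le m\le2^{\tilde n-1}$, then $c\,\tilde n^{-s}\le\mathcal R_s\le\tilde n^{-s}$ for an absolute constant $c>0$.

The proof is in Appendix E. **With equal sample sizes, exponentially many models are no better than one, up to a constant factor.** Equal sizes do allow consistency for the isotropic Gaussian sources of [1], so that conclusion depends essentially on assumptions about the inputs.

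### 5.3 A Known Source Distribution

**Proposition 5.3.** Let all $\tilde n_j=\tilde n$, $T=I-\mathbb EP_{(\tilde n)}$ and $\lambda=m^{-1/3}$. The estimator $(I-(1-\lambda)T)^{-1}\frac1m\sum_j\hat\theta_j$ has error at most $2\Phi(\tilde nm^{1/3})$.

This estimator is a regularized matrix version of the scalar correction in [1], and the proof is in Appendix E. The gain is now polynomial in $m$, so the logarithm in Theorem 5.1 is the cost of not knowing $\mathcal D$.

## 6 Conclusion

We determined the distribution-free minimax error of learning from the weights of noiseless minimum-norm interpolators. When the sample sizes vary, a single data-free method reduces the overparameterization bias for every input distribution. Multiplying the effective sample size by $k^2$ takes $(e\tilde n/k)^{\Theta(k)}$ models, and no number of models takes it beyond order $\tilde n^3$. Faster improvement requires knowledge of the source distribution or assumptions about it.

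# Appendices

## A Limitations

The matching bounds concern noiseless sources that share the target parameters. For noisy sources we prove only an upper bound, and we do not treat unknown task relation operators. We do not determine the minimax error in the $\Sigma$-weighted norm.

The lower bounds are worst-case statements. The sharp one uses a dimension of order $(n+m\tilde n)^2$, although the example in Section 5.1 gives a logarithmic barrier already for $d\le2\tilde n$.

## B Proof of Proposition 3.3

Generate the data under $(\mathcal D,\beta)$, and apply an independent Haar matrix $U\in O(d)$ to all the observed vectors. This produces data from $(U\mathcal D,U\beta)$.

Condition on the unrotated data. Let $S$ be the reflection that fixes $V$ and negates $V^\perp$. The matrices $U$ and $US$ have the same law and give the same observations. The corresponding targets $U\beta$ and $US\beta$ are at distance $2\operatorname{dist}(\beta,V)$. The average of the two squared errors is therefore at least $\operatorname{dist}(\beta,V)^2$, and taking expectations gives the lower bound.

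The error of $\hat\beta$ equals $\mathbb E\operatorname{dist}(\beta,V)^2$ on every rotated problem, which proves minimaxity. ∎

## C Proofs for Section 4

### C.1 Auxiliary Lemmas

For $t>0$, set $\beta_0=(I+t\Sigma)^{-1}\beta$ and $h(z)=t\,z^T\beta_0$, and write $\|h\|^2=\mathbb Eh(z)^2$. Then
$$\beta=\beta_0+\mathbb E[h(z)z],\qquad\|\beta_0\|^2+\|h\|^2/t=\Phi(t).\tag{4}$$

**Lemma C.1.** $\mathbb E\|\beta-P_{(N)}\beta\|^2\le\Phi(N)$.

*Proof.* The case $N=0$ is trivial. Otherwise take $t=N$. The vector $\frac1N\sum_ih(z_i)z_i$ lies in the span of the inputs. It has mean $\beta-\beta_0$ and total variance at most $\|h\|^2/N$. Apply (4). ∎

**Lemma C.2.** For i.i.d. vectors $Y,Y_1,\dots,Y_M$, let
$$\Delta=\sup_{\|u\|\le1}\Big(\mathbb E|u^TY|-\frac1M\sum_i|u^TY_i|\Big).$$
Then $\mathbb E\Delta^2\le4\,\mathbb E\|Y\|^2/M$.

*Proof.* Let $\sigma_i$ be independent uniform signs. The contraction inequality [14, proof of Theorem 4.12] states that, for a bounded set $\mathcal T\subset\mathbb R^M$ and a convex nondecreasing function $G$,
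$$\mathbb E\,G\Big(\sup_{t\in\mathcal T}\sum_i\sigma_i|t_i|\Big)\le\mathbb E\,G\Big(\sup_{t\in\mathcal T}\sum_i\sigma_it_i\Big).$$
Take $G(x)=\max(x,0)^2$ and note that $\Delta\ge0$. Symmetrization followed by contraction gives
$$\mathbb E\Delta^2\le\mathbb E\,G\Big(\frac2M\sup_{\|u\|\le1}\sum_i\sigma_i|u^TY_i|\Big)\le\frac4{M^2}\,\mathbb E\Big\|\sum_i\sigma_iY_i\Big\|^2=\frac{4\,\mathbb E\|Y\|^2}M.\qquad∎$$

### C.2 Reweighting the Inputs

**Lemma C.3.** Let $E$ be a subspace, let $\bar z$ be the projection of $z$ onto $E$, and let $h$ be bounded with $\|h\|=1$. Suppose that $\mathbb E|h(z)v^Tz|\le4\|v\|/\sqrt N$ for all $v\in E$. Then there is a function $0\le w\le N/2$ such that $A=\mathbb E[w(z)\bar z\bar z^T]$ satisfies $A\preceq I$ and
$$|\mathbb E[h(z)v^Tz]|\le\frac7{\sqrt N}\|A^{1/2}v\|\qquad\text{for all }v\in E.$$

*Proof.* Let $X$ maximize
$$F(X)=\mathbb E\Big[|h|\sqrt{z^TXz+h^2/N}\Big]$$
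over the compact convex set of positive semidefinite matrices with range in $E$ and trace at most one.

For $g\sim\mathcal N(0,X)$, we have $\sqrt{z^TXz}=\sqrt{\pi/2}\,\mathbb E_g|g^Tz|$ and $\mathbb E\|g\|\le1$. The hypothesis therefore gives
$$F(X)\le\frac{4\sqrt{\pi/2}+1}{\sqrt N}\le\frac7{\sqrt N}.$$

Define $w_0=|h|(z^TXz+h^2/N)^{-1/2}$, with $w_0=0$ where $h=0$. Then $w_0\le\sqrt N$. The same bound holds at every feasible matrix, which justifies differentiating $F$ under the expectation. For a unit vector $v\in E$, the derivative in the feasible direction $vv^T-X$ is nonpositive. Hence
$$\mathbb E[w_0(v^Tz)^2]\le\mathbb E[w_0\,z^TXz]\le F(X)\le7/\sqrt N.$$

Set $w=w_0\sqrt N/7$. Then $w\le N/7$ and $A\preceq I$. Moreover,
$$\mathbb E[h^2/w;\ h\ne0]=7F(X)/\sqrt N\le49/N.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### C.3 Matrix Powers from Projections

**Lemma C.4.** Let $a,a_1,a_2,\dots$ be i.i.d. vectors with $\|a\|^2\le N/2$ and $A=\mathbb E[aa^T]\preceq I$. Let $\Pi_l$ be the projection onto $\operatorname{span}\{a_1,\dots,a_l\}$, and let $c_l$ be the coefficient of $x^l$ in $(1-x)^{-N/2}$. Then, for $j\ge1$,
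$$|u^TA^j\beta|\le\sum_{l=1}^jc_{j-l}\,c_l\;\mathbb E|u^T\Pi_l\beta|.$$

*Proof.* Let $Y_l$ have rows $a_1^T,\dots,a_l^T$, and let $G_l=Y_lY_l^T$. For any $d\times d$ matrix $C$, the Cauchy–Binet formula gives
$$\det(Y_lCY_l^T)=\sum_{|\mathcal I|=l}\det\big((Y_l)_{\mathcal I}\big)\det\big((Y_lC^T)_{\mathcal I}\big),$$
where the subscript selects columns. Expanding both determinants and using the independence of the rows shows that each summand has mean $l!\det\big((CA)_{\mathcal I\mathcal I}\big)$. Summing the principal minors, we obtain
$$\det(I+xCA)=1+\sum_{l\ge1}\frac{x^l}{l!}\,\mathbb E\det(Y_lCY_l^T).$$

Put $C=I+\epsilon\beta u^T$ and differentiate at $\epsilon=0$. If $G_l$ is invertible, the derivative of $\det(Y_lCY_l^T)$ is $\det(G_l)\,u^T\Pi_l\beta$. If $G_l$ is singular, both expressions are zero. Thus, for small $x$,
$$\det(I+xA)\;x\,u^TA(I+xA)^{-1}\beta=\sum_{l\ge1}b_lx^l,\qquad b_l=\frac{\mathbb E[\det(G_l)\,u^T\Pi_l\beta]}{l!}.$$
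Replacing $x$ by $-x$ gives
$$\sum_{j\ge1}x^j\,u^TA^j\beta=\frac1{\det(I-xA)}\sum_{l\ge1}(-1)^{l-1}b_lx^l.$$

We have $\det(I-xA)^{-1}=\exp\big(\sum_{i\ge1}\operatorname{tr}(A^i)x^i/i\big)$ and $0\le\operatorname{tr}(A^i)\le N/2$. The coefficient of $x^l$ in this series therefore lies in $[0,c_l]$. Hadamard's inequality gives $\det(G_l)/l!\le(N/2)^l/l!\le c_l$. Comparing coefficients proves the lemma. ∎

### C.4 Proofs of Lemma 4.2 and Theorem 4.1

*Proof of Lemma 4.2.* Assume $\|u\|=1$, and use (4) with $t=Nk^2$. If $\|h\|=0$, then $\Phi(t)=\|\beta\|^2$ and the claim is immediate. Assume from now on that $\|h\|>0$.

**The polynomial.** Define $p(x)=\sum_{j=0}^kp_jx^j$ by
$$p(\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}.$$
Then $p_0=1$. On $[0,1]$ we have $|p(x)|\le1$ and $\sqrt x\,|p(x)|\le1/(2k+1)$. All $k$ roots of $p$ are positive, so its coefficients alternate in sign, and
$$\sum_j|p_j|=p(-1)=\frac{\sinh\big((2k+1)\log(1+\sqrt2)\big)}{2k+1}\le6^k.$$

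**A good event.** Apply Lemma C.2 to $Y_i=h(z_i)z_i$, $i\le N$. By Markov's inequality, the event $\mathcal G=\{\Delta\le4\|h\|/\sqrt N\}$ has probability at least $3/4$.

Fix $z_1,\dots,z_N$ in this event, and let $E$ be their orthogonal complement. For $v\in E$, the empirical term in $\Delta$ vanishes. Lemma C.3 therefore applies to $h/\|h\|$ and provides $w$ and $A$.

**The decomposition.** Let $v=p(A)(I-P_{(N)})u$. The range of $A$ lies in $E$, so $v\in E$ and
$$u^T\beta=v^T\beta+u^TP_{(N)}\beta-\sum_{j=1}^kp_j\,u^TA^j\beta.$$
Since $\|v\|\le1$ and $\|A^{1/2}v\|\le1/(2k)$, Lemma C.3 and (4) give
$$|v^T\beta|\le\|\beta_0\|+\frac72\,\frac{\|h\|}{\sqrt t}\le4\sqrt{\Phi(t)}.$$

Now apply Lemma C.4 to $a_i=\sqrt{w(z_{N+i})}\,\bar z_{N+i}$. In its proof, only outcomes with $\det G_l\ne0$ contribute to $b_l$. On these outcomes $\Pi_l=P_{(N+l)}-P_{(N)}$, so the bound also holds with this projection in place of $\Pi_l$. On $\mathcal G$, we obtain
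$$|u^T\beta|\le4\sqrt{\Phi(t)}+|u^TP_{(N)}\beta|+\sum_{j=1}^k|p_j|\sum_{l=1}^jc_{j-l}c_l\,\mathbb E\Big[|u^T(P_{(N+l)}-P_{(N)})\beta|\ \Big|\ z_1,\dots,z_N\Big].$$
This inequality no longer involves $w$, so no measurable choice of $w$ is needed.

**Averaging.** Let $\delta=\max_{0\le l\le k}\mathbb E|u^TP_{(N+l)}\beta|$. For $j\le k$,
$$\sum_{l=0}^jc_{j-l}c_l=\binom{N+j-1}j\le\binom{N+k}k.$$
Multiply the preceding inequality by the indicator of $\mathcal G$, take expectations, and divide by $\mathbb P(\mathcal G)\ge3/4$:
$$|u^T\beta|\le4\sqrt{\Phi(t)}+\frac43\Big(1+2\cdot6^k\binom{N+k}k\Big)\delta\le4\sqrt{\Phi(t)}+\frac{B_{N,k}}{k+1}\,\delta.$$
Bounding the maximum by the sum proves (2). ∎

*Proof of Theorem 4.1.* Let $\Delta_l$ be the quantity in Lemma C.2 for $M$ models of size $N+l$. Let $\bar\Delta$ be the average of $\Delta_0,\dots,\Delta_k$. Since $\|\hat\theta_j\|\le\|\beta\|$, we have $\mathbb E\bar\Delta^2\le4\|\beta\|^2/M$.

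The vector $u=\beta-\hat\beta$ is orthogonal to every model and satisfies $u^T\beta=\|u\|^2$. Inequality (2) holds for every vector, so we may apply it to this one, with the expectations taken over fresh inputs. It gives
$$\|u\|\le4\sqrt{\Phi(Nk^2)}+B_{N,k}\bar\Delta.$$
Squaring and taking expectations proves the first bound. The second follows because $\Sigma\preceq I$ implies $\|\beta\|^2\le(1+Nk^2)\Phi(Nk^2)$. ∎

### C.5 Proof of Theorem 4.3

Let $\lambda=\varepsilon^{2/3}$ and $\hat C=\frac1m\sum_j\hat\theta_j\hat\theta_j^T$, and let $\zeta$ be the vector inside the norm in (3). Then
$$\beta-\hat b=u-(\hat C+\lambda I)^{-1}\zeta,\qquad u=\lambda(\hat C+\lambda I)^{-1}\beta.$$
Put $q=u^T\beta$. The identity $u^T\hat Cu+\lambda\|u\|^2=\lambda q$ gives
$$\|u\|\le\sqrt q,\qquad\frac1m\sum_j|u^T\hat\theta_j|\le\sqrt{\lambda q}.$$

For every fixed $v$, Jensen's inequality gives $\mathbb E|v^TP_j\beta|\le\mathbb E|v^T\hat\theta_j|$. Define $\bar\Delta$ as above, now from the noisy models. Then (2) yields
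$$q\le\sqrt q\,\Big(4\sqrt{\Phi(Nk^2)}+B_{N,k}(\sqrt\lambda+\bar\Delta)\Big).$$
Consequently,
$$\|\beta-\hat b\|\le4\sqrt{\Phi(Nk^2)}+B_{N,k}(\sqrt\lambda+\bar\Delta)+\|\zeta\|/\lambda.$$
Minkowski's inequality, (3) and Lemma C.2 complete the proof. ∎

For the first choice of labels, condition on $Z_j$. Write $\hat\theta_j=\mu+g$, where $\mu=P_j\beta$, $g\sim\mathcal N(0,\nu P_j)$ and $\nu=\sigma_\eta^2/d$. Then $\|\hat\theta_j\|^2-\hat\theta_j^T\beta=\mu^Tg+\|g\|^2$, and
$$\mathbb E\big[(\mu+g)(\mu^Tg+\|g\|^2)\big]=\nu(\operatorname{rank}Z_j+1)\,\mu.$$
The summands in (3) are thus independent and centered. Gaussian moment bounds show that their second moments are at most $C(1+\sigma_\eta)^6$.

For the second choice, $\zeta=\hat C(X^Ty/n'-\beta)$. The vector in parentheses is centered and independent of $\hat C$. Its covariance is
$$\frac{(\|\beta\|^2+\sigma_\epsilon^2)I+\beta\beta^T}{n'}\preceq\frac{2+\sigma_\epsilon^2}{n'}\,I.$$
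Since $\mathbb E\|\hat C\|_F^2\le\tau^4$, condition (3) follows.

## D Proof of Theorem 5.1

### D.1 The Upper Bound

Let $\psi(x)=x\log(e\tilde n/x)$, which is increasing on $(0,\tilde n]$. Since $x\le\psi(x)$ on this interval,
$$\psi(\epsilon x)\le\epsilon\log(e/\epsilon)\,\psi(x)\qquad\text{for }0<\epsilon\le1.$$
Set $k=\lfloor\epsilon(k_m-1)\rfloor$, where $\epsilon\le1/4$ is an absolute constant chosen below.

If $k=0$, then $k_m\le1+1/\epsilon$. Lemma C.1, applied to one model, bounds the error by $\Phi(\tilde n/2)\le C\,\Phi(\tilde nk_m^2)$.

If $k\ge1$, then $k\ge\epsilon k_m/4$ and $k+1\le k_m/2\le W$. Let $N$ be the smallest of the $W$ sizes in Assumption 3.2, and let $M_0=8(1+Nk^2)B_{N,k}^2$. Each of $e^k$, $\tilde n$ and $\binom{N+k}k$ is at most $e^{\psi(k)}$. Hence $\tilde nM_0\le e^{C_0\psi(k)}$ for an absolute constant $C_0$.

The definition of $k_m$ gives $\psi(k_m-1)\le\log m$. Choosing $\epsilon$ with $C_0\epsilon\log(e/\epsilon)\le1$, we get $\tilde nM_0\le m$, and therefore $\lfloor m/W\rfloor\ge M_0$. Theorem 4.1 bounds the error by $33\,\Phi(Nk^2)\le C\,\Phi(\tilde nk_m^2)$.

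In both cases, Lemma C.1 also bounds the error by $\Phi(n)$. The smaller of the two bounds is at most a constant times $\Phi(n+\tilde nk_m^2)$. ∎

### D.2 The Lower Bound

By Proposition 3.3, it suffices to construct one admissible problem in which $\beta$ is far from $V$. Write $k=k_m$ and set
$$K=2k,\quad L=2K+1,\quad Q=\lceil\tilde n/L\rceil,\quad t=\max\{n,\tilde nK^2\},\quad\kappa^2=\frac{\tilde nK^2}{16t}.$$
Then $\kappa\le1/4$, $L\le5k$, and $\tilde n\le LQ\le6\tilde n$.

**The problem.** Work in the orthogonal sum
$$\mathbb R^L\oplus F_1\oplus\dots\oplus F_L\oplus\mathbb R^R,$$
where $\dim F_l=Q$ and $R=2(n+m\tilde n)^2$. Fix unit vectors $f_l\in F_l$. In $\mathbb R^L$, let $e_l^\pm=e_l\pm e_{l-1}$, with $e_0=0$.

To draw an input, choose a type $(l,\pm)$ uniformly from the $2L$ possibilities, and set
$$\sqrt2\,z=\begin{cases}\kappa Q^{-1/2}e_l^-+\omega&\text{for type }(l,-),\\[2pt] \kappa(g^Tf_l)\,e_l^++g&\text{for type }(l,+).\end{cases}$$
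Here $g$ is uniform on the unit sphere of $F_l$. The *tag* $\omega$ is a uniform standard basis vector of $\mathbb R^R$ with a uniform random sign. In both cases $\|z\|\le1$.

For $a\in\mathbb R^L$, define
$$\iota(a)=a-\kappa\sum_l(a^Te_l^+)f_l.$$
This vector is orthogonal to all inputs of type $+$, and $\|\iota(a)\|^2\le\frac54\|a\|^2$. Let $\beta=b\,\iota(\mathbf 1)$ with $b>0$. Only inputs of type $(1,-)$ have nonzero labels.

**Regularity.** Because the tags have random signs, $\mathbb R^L\oplus F_1\oplus\dots\oplus F_L$ is invariant under $\Sigma$. For $v$ in this subspace, with component $a$ in $\mathbb R^L$,
$$v^T\Sigma v=\frac1{4LQ}\Big(\kappa^2\sum_l(a^Te_l^-)^2+\|v-\iota(a)\|^2\Big).$$
We have $\sum_l(a^Te_l^-)^2\ge\|a\|^2/L^2$ and $\|v\|^2\le3(\|a\|^2+\|v-\iota(a)\|^2)$. Therefore
$$v^T\Sigma v\ge\frac{\kappa^2\|v\|^2}{12L^3Q}\ge\frac{\|v\|^2}{7200\,t}.$$
Choose $b$ so that $\|\beta\|^2=(7200\,t)^{-s}$. Then Assumption 3.1 holds.

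**The form of one model.** Let $\mathcal A$ be the event that all tags, in all the source datasets and in the learner's examples, use distinct coordinates. A union bound gives $\mathbb P(\mathcal A)\ge3/4$.

Fix a source. Let $N_l^\pm$ count its inputs of type $(l,\pm)$, and let $\Pi_l$ project onto the span of its vectors $g\in F_l$. Put
$$\nu_l=N_l^-/Q,\qquad\mu_l=\|\Pi_lf_l\|^2.$$
On $\mathcal A$, consider the interpolators with a given component $a\in\mathbb R^L$. The shortest one has component $-\kappa(a^Te_l^+)\Pi_lf_l$ in $F_l$. Its component $\pi\in\mathbb R^R$ is supported on the tags of this source, and
$$\|\pi\|^2=\kappa^2\sum_l\nu_l\big((a-b\mathbf 1)^Te_l^-\big)^2.$$
Minimizing the total squared norm over $a$ gives
$$Ja=\kappa^2\nu_1b\,e_1,\qquad J=I+\kappa^2\sum_l\big(\nu_l\,e_l^-(e_l^-)^T+\mu_l\,e_l^+(e_l^+)^T\big).$$

The matrix $J\succeq I$ is tridiagonal, with $J_{l,l-1}=\kappa^2(\mu_l-\nu_l)$. For $l\ge2$, rows $l,\dots,L$ of the system therefore imply
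$$\|a_{\ge l}\|\le\kappa^2|\mu_l-\nu_l|\,|a_{l-1}|.$$
Also, $a^TJa=\kappa^2\nu_1ba_1$ implies $a_1^2\le\kappa^2\nu_1a_1(b-a_1)$. Since $\|\pi\|\ge\kappa\sqrt{\nu_1}\,|b-a_1|$, we get $|a_1|\le\sqrt{\nu_1}\,\|\pi\|$. Iterating from $l=2$ to $K+1$,
$$\|a_{>K}\|\le\Gamma\,\|\pi\|,\qquad\Gamma=\sqrt{\nu_1}\prod_{l=2}^{K+1}\kappa^2|\mu_l-\nu_l|.\tag{5}$$

**Cancellation.** We claim that $\mathbb E\Gamma\le1/m$, where we do not condition on $\mathcal A$.

If $k=\tilde n$, then $K>\tilde n$. Some $l\in\{2,\dots,K+1\}$ has no inputs, so $\Gamma=0$.

Otherwise, let $T_l=N_l^++N_l^-$. Given $N_l^+$, the variable $\mu_l$ is the squared length of the projection of a unit vector onto a uniformly random subspace of dimension $\min(N_l^+,Q)$. It has mean $\min(N_l^+,Q)/Q$ and, by the variance formula for the beta distribution, variance at most $2N_l^+/Q^2$.

Given all the $T_l$, the pairs $(\mu_l,\nu_l)$ are independent and $N_l^+\sim\operatorname{Bin}(T_l,\frac12)$. The triangle inequality gives
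$$|\mu_l-\nu_l|\le\Big|\mu_l-\frac{\min(N_l^+,Q)}Q\Big|+\frac{|N_l^+-N_l^-|}Q+\frac{(T_l-Q)_+}Q,$$
and hence
$$\mathbb E\big[|\mu_l-\nu_l|\ \big|\ T_l\big]\le\frac{2\sqrt{T_l}+(T_l-Q)_+}Q.$$
The mean and the variance of $T_l$ are at most $Q$. The right side therefore has mean at most $3/\sqrt Q$. Likewise, $\sqrt{\nu_1}\le\sqrt{T_1/Q}$, which has mean at most one.

Multinomial counts are negatively associated [15]. In particular, the mean of a product of nonnegative nondecreasing functions of distinct counts is at most the product of the means. It follows that
$$\mathbb E\Gamma\le\Big(\frac{3\kappa^2}{\sqrt Q}\Big)^{2k}\le\Big(\frac{45k}{256\,\tilde n}\Big)^k\le\Big(\frac k{e\tilde n}\Big)^k\le\frac1m.$$

**A direction that is missed.** Define $r\in\mathbb R^L$ by $r_l=(l-K-1)_+/K$, and let $u_0=\iota(r)$. Then
$$\|r\|^2\le K,\qquad\sum_l(r^Te_l^-)^2=\frac1K,\qquad u_0^T\beta\ge b\,r^T\mathbf 1\ge\frac{bK}2.$$
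On $\mathcal A$, the form of model $j$ and (5) give
$$|u_0^T\hat\theta_j|=\Big|r^Ta+\kappa^2\sum_l\mu_l(r^Te_l^+)(a^Te_l^+)\Big|\le\tfrac54\sqrt K\,\|a_{>K}\|\le\tfrac54\sqrt K\,\Gamma_j\|\pi_j\|.$$
We cancel these inner products using the tags. Define
$$u=u_0-\sum_{j:\,\pi_j\ne0}\frac{u_0^T\hat\theta_j}{\|\pi_j\|^2}\,\pi_j-\sum_{i:\,x_i\text{ of type }-}\sqrt2\,(u_0^Tx_i)\,\omega_i.$$
On $\mathcal A$ the tags are distinct, so $u$ is orthogonal to every model and every $x_i$. Moreover, $u^T\beta=u_0^T\beta$.

The squared coefficients in the last sum have expected total $n\kappa^2/(2LQK)\le K/16$. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|u\|\big]\le\Big(\sqrt{5/4}+\tfrac54+\tfrac14\Big)\sqrt K\le3\sqrt K.$$
By Markov's inequality, with probability at least $1/2$, both $\mathcal A$ and $\|u\|\le12\sqrt K$ hold. Since $\|\beta\|^2\le4Kb^2$, on this event
$$\operatorname{dist}(\beta,V)^2\ge\frac{(u^T\beta)^2}{\|u\|^2}\ge\frac{b^2K}{576}\ge\frac{(7200\,t)^{-s}}{2304}.$$
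Finally, $t\le4(n+\tilde nk_m^2)$, which proves the lower bound. ∎

## E Proofs of Theorem 5.2 and Proposition 5.3

*Proof of Theorem 5.2.* The upper bound is Lemma C.1.

For the lower bound, work in $\mathbb R^2\oplus\mathbb R^R$ with $R=2(m\tilde n)^2$. Draw $i$ uniformly from $\{1,\dots,R\}$, and let $\omega$ be the $i$th basis vector of $\mathbb R^R$ with a uniform random sign. Put $v=\tilde n^{-1/2}e_1+\omega$. For a small $\epsilon>0$, the input is, with equal probabilities,
$$z=v/2\qquad\text{or}\qquad z=(e_2+\epsilon^iv)/2.$$
Let $\beta=b(e_1+e_2)$ with $2b^2=(16\tilde n)^{-s}$. The plane $\mathbb R^2$ is invariant under $\Sigma$, and the restriction of $\Sigma$ to it tends to $\operatorname{diag}(\frac1{8\tilde n},\frac18)$ as $\epsilon\to0$. Thus Assumption 3.1 holds for small $\epsilon$.

With probability at least $1-\frac14-m2^{-\tilde n}\ge\frac14$, all indices are distinct and every source has an input of the second kind. Fix such an outcome and a source, and let $i_1<\dots<i_q$ be the indices of its inputs of the second kind. These inputs span the same space as
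$$e_2+\epsilon^{i_q}v_q\qquad\text{and}\qquad v_a-\epsilon^{i_q-i_a}v_q\quad(a<q).$$
As $\epsilon\to0$, the row space of the source therefore converges to the span of $e_2$ and exactly $\tilde n-1$ of its vectors $v$, whatever the value of $q$. Its model converges to
$$b(\rho e_1+e_2)+\pi_j,\qquad\rho=\frac{\tilde n-1}{2\tilde n-1}<\frac12,$$
where $\pi_j\ne0$ is supported on the tags of that source.

The limiting models are linearly independent, so $V$ converges to their span. That span is orthogonal to $e_1-\rho e_2$. Its squared distance from $\beta$ is therefore at least
$$\frac{b^2(1-\rho)^2}{1+\rho^2}\ge\frac{b^2}5.$$
There are finitely many outcomes, and their probabilities do not depend on $\epsilon$. Hence $\liminf_{\epsilon\to0}\mathbb E\operatorname{dist}(\beta,V)^2\ge b^2/20$, and Proposition 3.3 completes the proof. ∎

*Proof of Proposition 5.3.* Lemma C.1 holds for every $\beta$, so $T\preceq(I+\tilde n\Sigma)^{-1}$. The bias of the estimator is $-\varphi(T)\beta$, where
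$$\varphi(x)=\frac{\lambda x}{1-(1-\lambda)x}.$$
This function maps $[0,1]$ into itself. It is operator monotone there, because inversion reverses the positive definite order. Since $\varphi(1/(1+y))=1/(1+y/\lambda)$, the squared bias is at most
$$\beta^T\varphi(T)\beta\le\Phi(\tilde n/\lambda).$$
The matrix $(I-(1-\lambda)T)^{-1}$ has norm at most $1/\lambda$, so the variance is at most
$$\frac{\mathbb E\|\hat\theta_1-\beta\|^2}{m\lambda^2}\le\frac{\Phi(\tilde n)}{m\lambda^2}\le\frac{\Phi(\tilde n/\lambda)}{m\lambda^3}=\Phi(\tilde n/\lambda).$$
Adding the two terms gives $2\Phi(\tilde nm^{1/3})$. ∎
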